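\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\scyc}{\widehat\sigma^2_{\mathrm{cyc}}}
\newcommand{\seff}{\widehat\sigma^2_{\mathrm{eff}}}
\newcommand{\toD}{\overset{\mathcal D}{\longrightarrow}}

\begin{document}

\begin{center}
{\bf\large On estimation of the noise variance from a few entries per row:\\ the parametric rate down to the Kesten--Stigum threshold}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We estimate the noise variance of a $p\times n$ principal component model, with $p$ proportional to $n$, from about $N$ entries sampled uniformly at random. When $N$ is of order $n$, the signal matrix cannot in general be estimated consistently. We show that the noise variance can still be estimated at the parametric rate $N^{-1/2}$, with a bias below any prescribed power of $n$ and a central limit theorem. The noise entries must be independent with bounded moments, but their laws may be unknown and unequal. The signal must be delocalized, with bounded rank and condition number, and its components must lie above a known level that exceeds the Kesten--Stigum threshold by an arbitrarily small fixed margin. This threshold is sharp in the minimax sense. For bounded entries and $N$ proportional to $n$, the minimax error has order $N^{-1/2}$ above it and does not tend to zero below it. If $N/n\to\infty$, however slowly, a modified estimator is asymptotically equivalent to the oracle that observes the noise. The estimators are linear combinations of sums over self-avoiding cycles of logarithmic length. The method also determines the number of components, and it gives $\sqrt n$-consistent estimators for the sparse two-group block model above its detection threshold.
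\end{abstract}

\section{Introduction}

Probabilistic principal component analysis (PPCA) describes $n$ observations of $p$ variables by $\mathbf x_t=\mathbf\Lambda\mathbf f_t+\mathbf e_t$, where the loading matrix $\mathbf\Lambda$ has a small number $m$ of columns \citep{TB}. We condition on the factors $\mathbf f_t$ and write the model as
\begin{equation}\label{model}
X_{it}=M_{it}+e_{it},\qquad 1\le i\le p,\quad 1\le t\le n .
\end{equation}
Here $M$ is a deterministic matrix of rank $m$, and the $e_{it}$ are independent and centered. The parameter of interest is the noise variance
\[
\sigma^2=\frac1{np}\sum_{i,t}\E e_{it}^2 .
\]
In PPCA all terms of this average are equal. When they are not, $\sigma^2$ is the quantity that scales the criteria of \citet{BN}. Throughout, $p/n\to c\in(0,\infty)$.

For complete Gaussian data, \citet{PLY} computed the downward bias of the maximum likelihood estimator of $\sigma^2$ and removed it. Suppose that $m$ is fixed and that the nonzero eigenvalues of $\mathbf\Lambda\mathbf\Lambda'$ exceed $\sigma^2\sqrt c$. Their corrected estimator then satisfies
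\begin{equation}\label{PLYclt}
\sqrt{np}\,(\widehat\sigma_*^2-\sigma^2)\toD\mathcal N(0,2\sigma^4).
\end{equation}
Related estimators are studied by \citet{KN}, \citet{CW} and \citet{Jiang}. The message of \eqref{PLYclt} is that the nuisance parameters in $M$, about $m(n+p)$ in number, do not prevent estimation at the parametric rate. We ask how little data this conclusion requires.

PPCA is often fitted to incomplete tables, and in ratings data most cells are empty. Suppose that $X_{it}$ is observed when $\omega_{it}=1$, where the $\omega_{it}$ are independent Bernoulli$(\tau)$ variables, independent of $X$. Put
\[
N=\tau np,\qquad d=\tau\sqrt{np}.
\]
Thus $N$ is the expected sample size, and $d$ is the geometric mean of the expected numbers of entries per row and per column.

A count of degrees of freedom suggests that fitting $M$ creates a relative bias of order $1/d$. For complete data this is comparable with the standard error $N^{-1/2}$, and one correction term is enough. If $d$ grows logarithmically, every power of $1/d$ exceeds $N^{-1/2}$. If $d$ is bounded, we face the incidental parameter problem of \citet{NS} in a nonlinear form. A positive fraction of the rows is then empty, so $M$ cannot in general be estimated consistently. Local contrasts are also unavailable, because the graph of observed cells is locally a tree, and generic values on a tree can be fitted exactly by a matrix of rank one.

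The known results do not reach the parametric rate in this regime. Recovery bounds such as those of \citet{KMO} give a mean squared error per entry of order $1/d$. The inference theory for matrix completion \citep{CFMY,XY} requires $d$ to grow at least logarithmically, as do the eigenvalue bounds of \citet{CCF}. \citet{CKLN} show that, under Bernoulli sampling, the existence of adaptive confidence sets for $M$ depends on whether $\sigma^2$ is known. The closest results are those of \citet{BCN} and \citet{SM}, which build on \citet{BLM}. For bounded $d$, they use non-backtracking eigenvalues to estimate the singular values of $M$ that lie above a threshold of Kesten--Stigum type. Their error bounds are small negative powers of $n$, with an exponent that vanishes at the threshold. To our knowledge, neither the rate $N^{-1/2}$ nor a limit law has been obtained for bounded $d$.

The main aim of this paper is to obtain both. Under the assumptions of Section 2, Theorem~\ref{T1} gives an almost exactly unbiased, $\sqrt N$-consistent and asymptotically normal estimator. It covers all sampling rates from bounded $d$ to complete data. Theorem~\ref{T2} shows that the threshold is sharp for bounded entries of unknown distribution. Theorem~\ref{T3} shows that the efficient limit \eqref{PLYclt}, with $N$ in place of $np$, can be attained as soon as $d\to\infty$.

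Several ingredients are borrowed. Cycle sums were used to estimate spectral moments by \citet{MNS}, \citet{KV17} and \citet{KO}. \citet{KV18} combined such statistics with polynomial approximation to estimate a residual variance in regression. Self-avoiding walks of logarithmic length were used to reach sharp recovery thresholds by \citet{HS} and \citet{DHS}. Isolating a group of eigenvalues by a contour is in the spirit of \citet{Mestre}. The new step is an exact contour representation of the coefficients in the orthogonal expansion of a cycle statistic. It keeps the cancellations between cycles of different lengths, which bounds on the separate lengths would lose.

Section 2 states the main results. Section 3 treats the number of components and the effect of additional weak components. Section 4 gives an application to sparse networks. The proofs are in Section 5, and Section 6 concludes.

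\section{Main results}

Let $\mu_1\ge\mu_2\ge\cdots$ be the singular values of $M/\sqrt{np}$. The matrix $(\omega_{it}X_{it}/d)$ is unbiased for $M/\sqrt{np}$. Let $\rho$ be the spectral norm of the $p\times n$ matrix of its variances,
\[
\rho=\left\|\left(\frac{\E e_{it}^2+(1-\tau)M_{it}^2}{d\sqrt{np}}\right)_{i,t}\right\| .
\]
The Kesten--Stigum condition is $\mu_m^2>\rho$. Fix constants $\varepsilon>0$, $B\ge1$ and $B_1,B_2,\dots$. We assume that a known number $a=a_n>0$ satisfies the following conditions.
\begin{itemize}
\item[(A1)] For every integer $q\ge1$, $\ \max_{i,t}\E|e_{it}|^q\le B_q$ and $(np)^{-1}\sum_{i,t}|M_{it}/a|^q\le B_q$.
\item[(A2)] $a\le\mu_k\le Ba$ for $1\le k\le m$, and $1/(Bd)\le a^2\le B$.
\item[(A3)] $a^2\ge(1+\varepsilon)\rho$.
\end{itemize}
These conditions imply $m\le B_2$ and $d\ge B^{-2}$. Bounding the spectral norm by the Frobenius norm also gives $\rho\le C/d$. The estimator uses $a,\varepsilon,B$ and $\tau$, but not $m$ or the $B_q$.

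Condition (A1) allows Gaussian noise, and Gaussian factors when the rows of $\mathbf\Lambda$ have comparable norms. In the setting of \eqref{PLYclt} we have $\tau=1$, $\rho=\sigma^2/\sqrt{np}$ and $\mu_k^2\sim\alpha_k/p$, where the $\alpha_k$ are the eigenvalues of $\mathbf\Lambda\mathbf\Lambda'$. The inequality $\mu_m^2>\rho$ then becomes the condition $\alpha_m>\sigma^2\sqrt c$ of \citet{PLY}.

The mean of $N^{-1}\sum\omega_{it}X_{it}^2$ is $\sigma^2+\sum_k\mu_k^2$, so the task is to estimate $\sum_k\mu_k^2$. Regard the rows and columns as the $\nu=p+n$ vertices of a graph. Let $A$ be the symmetric $\nu\times\nu$ matrix with
\[
A_{it}=A_{ti}=\frac{\omega_{it}X_{it}}{ad}
\]
for a row $i$ and a column $t$, and with all other entries zero. Put $P=\E A$ and $Q_{xy}=\Var A_{xy}$. The nonzero eigenvalues of $P$ are $\pm\mu_k/a$, and $\|Q\|=\rho/a^2$. For $k\ge3$ define the cycle sum
\[
C_k(A)=\sum_{x_1,\dots,x_k\ \mathrm{distinct}}A_{x_1x_2}A_{x_2x_3}\cdots A_{x_kx_1}.
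\]

We now choose weights for these sums. Let
\[
r_*=(1+\varepsilon)^{-1/2},\qquad \delta=(1-r_*)/5,\qquad
\mathcal S=\{z\in\mathbb C:|z|\le r_*\}\cup[-B,-1]\cup[1,B].
\]
The closed $2\delta$-neighborhood $K$ of $\mathcal S$ is the disjoint union of a disc and two convex outer pieces. Given a real polynomial $f$, let $F=0$ on the disc and $F=f$ on the outer pieces. Fix $D\ge3$. There is a real polynomial $g$ such that
\begin{equation}\label{approx}
g(z)=\sum_{k=3}^Lg_kz^k,\qquad \log n\le L\le C\log n,\qquad \max_K|g-F|\le n^{-D};
\end{equation}
see Subsection~\ref{comp}. It does not depend on the data. Set $T_f=\sum_{k=3}^Lg_kC_k(A)$. The \emph{cycle estimator} is
\begin{equation}\label{est}
\scyc=\frac1N\sum_{i,t}\omega_{it}X_{it}^2-a^2T_f,\qquad f(z)=z^2/2 .
\end{equation}

To describe its variance, write $P=\sum\lambda\phi\phi'$ for a spectral decomposition with orthonormal vectors $\phi$, and put
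\begin{equation}\label{theta}
\Theta_\ell^f=\sum_{|\lambda|\ge1}f'(\lambda)\lambda^{1-\ell}\phi\phi',\qquad \ell\ge1 .
\end{equation}
With $f(z)=z^2/2$ and $\zeta_{it}=\omega_{it}(e_{it}^2-M_{it}^2)$, define
\[
v_\ell=2\sum_{x,y}(\Theta^f_\ell)_{xy}^2\,(Q^\ell)_{xy},\qquad
s_n^2=\frac1{N^2}\sum_{i,t}\Var\zeta_{it}+a^4\sum_{\ell\ge2}v_\ell .
\]
The value of $s_n^2$ does not depend on the choice of $a$.

\begin{theorem}\label{T1}
Consider model \eqref{model} under (A1)--(A3), with $p/n\to c\in(0,\infty)$. Uniformly over all such models,
\[
|\E\scyc-\sigma^2|=O(n^{-D}),\qquad
\E(\scyc-\sigma^2)^2=s_n^2+o(N^{-1}),\qquad s_n^2=O(N^{-1}).
\]
If moreover $\liminf Ns_n^2>0$, then
\[
(\scyc-\sigma^2)/s_n\toD\mathcal N(0,1).
\]
\end{theorem}

For example, let $p=n$, let $d$ be fixed, and let the noise be identically distributed. If $M$ has rank one and $|M_{it}|=\mu$, then
\[
Ns_n^2\longrightarrow\E(e_{11}^2-\mu^2)^2+\frac{4d\rho_0^2}{1-\rho_0/\mu^2},\qquad\rho_0=\frac{\sigma^2+\mu^2}{d}.
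\]
The limit diverges as $\mu^2$ decreases to $\rho_0$. The next theorem shows that, without distributional assumptions, no estimator can pass this threshold.

For $0<\theta<1$, let $\mathcal P_n(\theta)$ be the class of arrays $X$ with independent entries in $[-1,1]$ such that every nonzero singular value of $\E X/\sqrt{np}$ is at least $\sqrt\theta$. No other condition is imposed. Define the minimax risk
\[
\mathcal E_n(\theta)=\inf_{\widetilde\sigma^2}\ \sup_{\mathcal P_n(\theta)}\ \E(\widetilde\sigma^2-\sigma^2)^2,
\]
where the infimum is over all functions of the observed entries and their positions.

\begin{theorem}\label{T2}
Fix $d>0$ and $0<\theta<1$, and let $p/n\to c\in(0,\infty)$.
\begin{itemize}
\item[(i)] If $d\theta>1$, then
\[
0<\liminf N\mathcal E_n(\theta)\le\limsup N\mathcal E_n(\theta)\le1+\frac{2(c^{1/2}+c^{-1/2})}{\theta(d\theta-1)} .
\]
The upper bound holds for the cycle estimator with $a=\sqrt\theta$.
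\item[(ii)] If $d\theta<1$, then $\liminf\mathcal E_n(\theta)>0$. This remains true if $M$ is known to have rank one and the noise is known to be homoscedastic.
\end{itemize}
\end{theorem}

Thus, apart from the critical value $d\theta=1$, there is no intermediate rate. The constant in (i) is explicit, so Chebyshev's inequality gives confidence intervals of length $O(N^{-1/2})$ whose asymptotic coverage is uniform over the class.

The proof of (ii) also applies when $d\to\infty$ with $d\theta<1$ fixed. It then gives an error of order at least $1/d=\tau^{-1/2}N^{-1/2}$. Hence the threshold in (A3) cannot be lowered in any regime with $\tau\to0$. Subsection~\ref{pf2} also gives a version of (ii) with identically distributed noise.

We next consider efficiency. The first term of $s_n^2$ includes the randomness of the set of observed cells. When $d\to\infty$, this part can be removed with a rough estimate of $M$. Assign the $np$ cells to two folds by independent fair coins, and carry out the following steps for each fold.
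\begin{enumerate}
\item Form the matrix $\widetilde X$ that equals $2\omega_{it}X_{it}/\tau$ on the fold and zero elsewhere.
\item Let $\widetilde M$ be the Euclidean projection of $\widetilde X$ on the compact convex set
\[
\mathcal M=\bigl\{(\langle y_i,z_t\rangle)_{i,t}:\ y_i,z_t\in\mathbb R^{\nu},\ \|y_i\|^2\le d^{1/3},\ \|z_t\|^2\le d^{1/3}\bigr\}.
\]
\item Clip the entries of $\widetilde M$ to $[-d^{1/24},d^{1/24}]$.
\end{enumerate}
Let $\widehat M_{it}$ be the $(i,t)$ entry obtained from the fold that does not contain $(i,t)$, and set
\[
\seff=\scyc+\frac1N\sum_{i,t}(\omega_{it}-\tau)\bigl(\widehat M_{it}^2-\scyc\bigr).
\]

\begin{theorem}\label{T3}
Assume (A1)--(A3), $p/n\to c\in(0,\infty)$ and $d\to\infty$. Then
\[
\seff=\frac{\sum_{i,t}\omega_{it}e_{it}^2}{\sum_{i,t}\omega_{it}}+o_P(N^{-1/2}).
\]
In particular, if the $e_{it}$ have a common fixed law, then $\sqrt N(\seff-\sigma^2)\toD\mathcal N(0,\Var e_{11}^2)$.
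\end{theorem}

For Gaussian noise the limiting variance is $2\sigma^4$, which is the information bound when $M$ is known. For $\tau=1$ the correction vanishes and we obtain the limit \eqref{PLYclt}. The same limit holds with, for instance, $\log\log n$ entries per row.

\subsection{Implementation}\label{impl}

The following two facts are proved in Subsection~\ref{comp}.

First, the estimator is insensitive to its tuning. Replacing $a$ by any data-dependent $\widehat a$ with $|a/\widehat a-1|\le\delta/(8B)$ changes $\scyc$ by $O_P(n^{1-D})$. Replacing $\tau$ by the observed fraction of entries preserves $\sqrt N$-consistency.

Second, suppose that $a$ is bounded away from zero, as it always is for bounded $d$. Then a randomized polynomial-time algorithm computes $\scyc$ to within $n^{-2}$, with probability tending to one. The exponent of the running time depends on $\varepsilon$, $B$ and $D$. We make no claim about practical speed.

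\section{Application to the determination of the number of components}

We now allow $M$ to have any rank. Its first $m$ singular values are the principal components, and the others are weak. Let $\widehat m$ be the integer nearest to $T_f$ for the constant function $f=1/2$.

\begin{theorem}\label{T4}
Let $M$ have arbitrary rank, and let $p/n\to c\in(0,\infty)$. Assume (A1)--(A3) and $\mu_{m+1}^2\le a^2/(1+\varepsilon)$.
\begin{itemize}
\item[(i)] For every $\gamma>0$, $\ \P(\widehat m\ne m)=O(n^{-2+\gamma})$.
\item[(ii)] If $\tau\le n^{-\gamma}$ for some $\gamma>0$, then
\[
\E\Bigl(\scyc-\sigma^2-\sum_{k>m}\mu_k^2\Bigr)^2=O(N^{-1}).
\]
\end{itemize}
\end{theorem}

The error probabilities in (i) are summable, so $\widehat m$ is strongly consistent. Part (ii) describes the estimator when the factor model is only an approximation. It then estimates the residual variance of the best rank-$m$ approximation of $M$, still at the parametric rate.

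\section{Application to sparse block models}

Consider a graph on $n$ vertices that are divided into two unknown groups of equal size. Edges are independent, with probability $\alpha/n$ within a group and $\beta/n$ between the groups. \citet{MNS} proved that $(\alpha,\beta)$ can be estimated consistently if $(\alpha-\beta)^2>2(\alpha+\beta)$, and cannot if the opposite strict inequality holds. Our method gives the parametric rate in the first case.

Put $\lambda_1=(\alpha+\beta)/2$ and $\lambda_2=(\alpha-\beta)/2$. Suppose that known constants $a,\varepsilon,B$ satisfy
\begin{equation}\label{sbm}
(1+\varepsilon)\lambda_1\le a^2\le\lambda_2^2,\qquad\lambda_1\le Ba .
\end{equation}
Such constants exist exactly when $(\alpha-\beta)^2>2(\alpha+\beta)$. Let $A$ be the adjacency matrix divided by $a$. Define $\widehat\alpha=aT_f$ with $f(z)=z$, and let $\widehat\beta$ be twice the average degree minus $\widehat\alpha$.

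\begin{theorem}\label{T5}
For fixed $\alpha,\beta>0$ satisfying \eqref{sbm}, $\ \E(\widehat\alpha-\alpha)^2+\E(\widehat\beta-\beta)^2=O(n^{-1})$.
\end{theorem}

\section{Proofs}

Throughout, $n$ is large, and $C$ denotes a constant that depends only on the fixed parameters. We write $u_n\prec v_n$ if $u_n\le C_\gamma n^\gamma v_n$ for every $\gamma>0$, where $C_\gamma$ is a constant of the same kind. The largest absolute entry of a matrix is denoted by $\|\cdot\|_{\max}$.

\subsection{Useful results on cycle sums}\label{useful}

In this subsection, $A=P+W$ is any real symmetric random matrix of order $\nu\asymp n$. The matrix $P$ is deterministic. The matrix $W$ has zero diagonal and independent centered entries above the diagonal, with variances $Q_{xy}$. We assume
\begin{equation}\label{hyp}
\|P\|_{\max}\prec n^{-1},\qquad\operatorname{spec}(P)\subset\mathcal S,\qquad\eta:=\|Q\|\le r_*^2 .
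\end{equation}
These conditions hold in Theorems \ref{T1} and \ref{T4}. For the first one, note that (A1) gives $\max|M_{it}/a|\le(B_qnp)^{1/q}$ for every $q$.

Let $\Gamma$ be the positively oriented boundary of the $\delta$-neighborhood of $\mathcal S$. It consists of the circle of radius $r=r_*+\delta$ and two outer loops. For $z$ on or outside $\Gamma$ we have $|z|\ge r$, and the matrices
\[
G=(z-P)^{-1},\qquad R=PG
\]
have bounded norms. Since $\eta\le r_*^2<r^2$,
\begin{equation}\label{walks}
\sum_{\ell\ge1}r^{-2\ell}\sum_{x,y}(Q^\ell)_{xy}\le\nu\sum_{\ell\ge1}(\eta/r^2)^\ell\le Cn\eta .
\end{equation}

We enforce self-avoidance by auxiliary random weights. Random phases are used in a related way to estimate permanents \citep{KKLLL}. Let $\xi_x=2e^{\ii\vartheta_x}$, where the $\vartheta_x$ are independent with density $(1+\cos\vartheta)/(2\pi)$ on $[0,2\pi]$. Then $\E\xi_x=1$ and $\E\xi_x^k=0$ for all $k\ge2$. Therefore
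\begin{equation}\label{distinct}
\E[\xi_{x_1}\cdots\xi_{x_k}]=\mathbf 1\{x_1,\dots,x_k\text{ are distinct}\}.
\end{equation}
Let $\Xi=\operatorname{diag}(\xi_x)$ and $\Delta=\Xi-I$. For a set $J$ of vertices, let $\Xi_J$ be $\Xi$ with the entries in $J$ set to zero, and put
\[
\Delta_J=\Xi_J-I,\qquad S_J=P\Delta_JP,\qquad G_J=(z-\Xi_JP)^{-1},\qquad R_J=PG_J .
\]

\begin{lemma}\label{L1}
There is an event $\mathcal G$ for the weights, with $\P(\mathcal G^c)\le e^{-\log^3n}$, on which the following hold for all $J$ with $|J|\le L$.
\begin{itemize}
\item[(a)] $\|S_J\|_{\max}\prec n^{-3/2}$.
\item[(b)] All eigenvalues of $\Xi_JP$ lie inside $\Gamma$. Each of the three curves encloses as many eigenvalues of $\Xi_JP$ as of $P$.
\item[(c)] Uniformly on $\Gamma$, $\ \|G_J\|\le C$ and $\|R_J-R\|_{\max}\prec n^{-3/2}$.
\end{itemize}
Moreover, $\|R\|_{\max}+\|RG\|_{\max}\prec n^{-1}$ on $\Gamma$.
\end{lemma}

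\begin{proof}
The entry $(P\Delta P)_{xy}=\sum_wP_{xw}(\xi_w-1)P_{wy}$ is a sum of $\nu$ independent centered terms, each bounded by $3\|P\|_{\max}^2$. Let
\[
\mathcal G=\bigl\{\|P\Delta P\|_{\max}\le\sqrt n\,\|P\|_{\max}^2\log^2n\bigr\}.
\]
Hoeffding's inequality for the real and imaginary parts and a union bound give $\P(\mathcal G^c)\le4\nu^2e^{-(\log^4n)/C}$. Passing from $\Delta$ to $\Delta_J$ changes each entry by at most $2L\|P\|_{\max}^2$. This proves (a), and hence $\|S_J\|\prec n^{-1/2}$.

For $z$ on or outside $\Gamma$ and $0\le s\le1$,
\begin{equation}\label{factor}
z-P-s\Delta_JP=(I-s\Delta_JR)(z-P),\qquad(\Delta_JR)^2=\Delta_JGS_JG .
\end{equation}
The matrix $Y=s\Delta_JR$ has bounded norm, and $\|Y^2\|\le1/2$ by (a). So $I-Y$ has the bounded inverse $(I+Y)(I-Y^2)^{-1}$. It follows that $\|G_J\|\le C$, and that $P+s\Delta_JP$ has no eigenvalue on or outside $\Gamma$. Continuity of the eigenvalues in $s$ gives (b).

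The rows and columns of $P$ have Euclidean norm $\prec n^{-1/2}$. Use the identities $zG=I+PG$ and $zG_J=I+G_J\Xi_JP$ and the Cauchy--Schwarz inequality. They show that the rows of $G$ and the columns of $G_J$ have $\ell^1$ norm $\prec1$. Since $G$ is symmetric, this gives the bounds on $R=PG$ and $RG$. Finally, the resolvent identity gives $R_J-R=GS_JG_J$, so the last bound in (c) follows from (a).
\end{proof}

For a symmetric matrix $\Theta$ define the path sum
\[
U_\ell(\Theta)=\sum_{x_0,\dots,x_\ell\ \mathrm{distinct}}\Theta_{x_0x_\ell}W_{x_0x_1}\cdots W_{x_{\ell-1}x_\ell}.
\]
For a set $H$ of edges, let $W_H$ and $Q_H$ be the products of the corresponding entries. The variables $W_H$ are orthogonal, and $\E W_H^2=Q_H$. Each path occurs twice in $U_\ell$, and each cycle occurs $2k$ times in $C_k$. Hence the sums $U_\ell(\Theta)$ and $C_k(W)$, for all lengths, are centered and mutually orthogonal, and
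\begin{equation}\label{second}
\E|U_\ell(\Theta)|^2\le2\sum_{x,y}|\Theta_{xy}|^2(Q^\ell)_{xy},\qquad\E C_k(W)^2\le2k\nu\eta^k .
\end{equation}
The first inequality becomes an equality if walks with a repeated vertex are omitted from its right side.

\begin{proposition}\label{P1}
Assume \eqref{hyp}. Let $g(z)=\sum_{k=3}^Lg_kz^k$ be any complex polynomial with $L\le C\log n$ and $|g|,|g'|\le1$ on $\Gamma$. Put $T(g)=\sum_kg_kC_k(A)$. Then
\begin{equation}\label{mean}
\E T(g)=\E\tr g(\Xi P),\qquad|\E T(g)-\tr g(P)|\prec n^{-1},
\end{equation}
and
\begin{equation}\label{fluct}
T(g)-\E T(g)=\sum_{k=3}^Lg_kC_k(W)+\sum_{\ell=1}^{L-1}U_\ell(\Theta_\ell)+Z,
\end{equation}
where
\[
\Theta_\ell=\frac1{2\pi\ii}\oint_\Gamma g'(z)z^{-\ell}R(z)\,\dif z,\qquad\E|Z|^2\prec\eta n^{-2}+n^{-5}.
\]
In particular, $\E|T(g)|^2\le Cn^2$.
\end{proposition}

\begin{proof}
Cauchy's inequality gives $|g_k|\le r^{-k}$. Expand $A=P+W$ in every cycle to obtain $T(g)=\sum_Hc_HW_H$. Here $H$ is empty, or a cycle, or a union of vertex-disjoint paths with at most $L$ vertices in total. The cycles $H$ contribute exactly $\sum_kg_kC_k(W)$.

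\medskip\noindent{\bf The mean.}
By \eqref{distinct}, $C_k(P)=\E\tr(\Xi P)^k$. This is the first part of \eqref{mean}. Since $\|\Xi P\|\le2B$, we always have $|\tr g(\Xi P)|\le n^C$, so $\mathcal G^c$ contributes less than any power of $1/n$. On $\mathcal G$,
\[
\tr g(\Xi P)=\frac1{2\pi\ii}\oint_\Gamma g(z)\tr G_\emptyset\,\dif z,\qquad
G_\emptyset=\sum_{s=0}^3G(\Delta R)^s+G_\emptyset(\Delta R)^4 .
\]
By \eqref{factor} and Lemma~\ref{L1}, the trace of the last term has modulus at most $C\|S_\emptyset\|_F^2\prec n^{-1}$. The other traces are always $O(n)$, so we may take their expectations without the restriction to $\mathcal G$. The term $s=0$ gives $\tr g(P)$. The diagonal entries of $\Delta$ are independent and centered, so for $1\le s\le3$,
\[
\E\tr G(\Delta R)^s=\sum_x\E(\xi_x-1)^s\,(RG)_{xx}R_{xx}^{s-1}.
\]
This vanishes for $s=1$ and has modulus $\prec n^{-1}$ for $s=2,3$. Thus \eqref{mean} holds.

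\medskip\noindent{\bf An exact formula for the other coefficients.}
Let $H$ consist of $j\ge1$ paths with $\ell$ edges in total, and let $J$ be its vertex set. Fix one of the paths and a direction on it. A cycle containing $H$ determines an order and directions for the other paths. There are $2^{j-1}(j-1)!$ such arrangements.

In a given arrangement, let the $s$th path run from $x_s$ to $y_s$, and put $x_{j+1}=x_1$. The cycle is completed by joining each $y_s$ to $x_{s+1}$ with $k_s\ge1$ edges. The interior vertices of these connections must be distinct and lie outside $J$. By \eqref{distinct}, the total $P$-weight of the completions is
\[
\E\prod_{s=1}^j\bigl(P(\Xi_JP)^{k_s-1}\bigr)_{y_sx_{s+1}}.
\]
The resulting cycle has length $k=\ell+\sum_sk_s$ and carries the factor $2kg_k$. The only completion that is not a cycle has $k=2$, and it does not contribute because $g_2=0$. On $|z|=3B$ we have $R_J=\sum_{k\ge1}z^{-k}P(\Xi_JP)^{k-1}$. Also $kg_k=(2\pi\ii)^{-1}\oint g'(z)z^{-k}\dif z$. Therefore
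\begin{equation}\label{exact}
c_H=2\sum_{\text{arrangements}}\E\,\frac1{2\pi\ii}\oint_{|z|=3B}g'(z)z^{-\ell}\prod_{s=1}^jR_J(z)_{y_sx_{s+1}}\,\dif z .
\end{equation}

\medskip\noindent{\bf Bounds on the coefficients.}
Write $c_H=c_H'+c_H''$ for the contributions of $\mathcal G$ and $\mathcal G^c$ to \eqref{exact}. On $|z|=3B$ we always have $\|R_J\|\le1$ and $|g'|\le n^C$. There are at most $(2L)^L$ arrangements, and $\sum_{|H|\le L}Q_H\le(1+\nu)^L$. Consequently
\[
\sum_H|c_H''|^2Q_H\le e^{C\log^2n}\,e^{-2\log^3n}\le n^{-5}.
\]

On $\mathcal G$, Lemma~\ref{L1}(b) allows us to move the contour in \eqref{exact} to $\Gamma$. Suppose first that $H$ is a single path from $x$ to $y$. Lemma~\ref{L1}(c) gives
\[
|c_H'-2(\Theta_\ell)_{xy}|\prec r^{-\ell}n^{-3/2},
\]
uniformly in $H$. By \eqref{walks}, these errors have total second moment $\prec\eta n^{-2}$.

Now let $j\ge2$, and fix $0<\gamma<1/4$. On $\mathcal G$ we have $\|R_J\|_{\max}\le n^{\gamma-1}$ along $\Gamma$. Thus $|c_H'|\le C2^jj!\,r^{-\ell}n^{(\gamma-1)j}$. The paths of $H$ are unordered, so by \eqref{walks} the sum of $r^{-2\ell}Q_H$ over all $H$ with $j$ paths is at most $(Cn\eta)^j/j!$. The total second moment of these terms is therefore at most
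\[
C\sum_{j=2}^Lj!\,(C\eta n^{2\gamma-1})^j\le C\eta^2n^{4\gamma-2},
\]
because $Ln^{2\gamma-1}\to0$. Since $\gamma$ is arbitrary and $\eta<1$, this proves \eqref{fluct}.

The final assertion follows from $|\tr g(P)|\le\nu$, $\|\Theta_\ell\|_{\max}\le Cr^{-\ell}$ and \eqref{second}.
\end{proof}

Now let $g$ be the polynomial \eqref{approx} attached to $f$. Then $|g_k|\le n^{-D}r^{-k}$, and $|g'-F'|\le Cn^{-D}$ on $\Gamma$. The residue theorem gives $\|\Theta_\ell-\Theta_\ell^f\|_{\max}\le Cn^{-D}r^{-\ell}$, with $\Theta^f_\ell$ as in \eqref{theta}. By \eqref{walks} and \eqref{second}, dropping $\sum_kg_kC_k(W)$ from \eqref{fluct} and replacing $\Theta_\ell$ by $\Theta_\ell^f$ cause an error with second moment $O(n^{1-2D})$. Since $D\ge3$, we obtain the expansion
\begin{equation}\label{main}
T_f=\sum_{|\lambda|\ge1}f(\lambda)+b_f+\sum_{\ell=1}^{L-1}U_\ell(\Theta_\ell^f)+Z_f,
\end{equation}
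where $b_f$ is deterministic and
\[
|b_f|\prec n^{-1},\qquad\E Z_f=0,\qquad\E Z_f^2\prec\eta n^{-2}+n^{-5}.
\]

\subsection{Proof of Theorem \ref{T1}}

Let $f(z)=z^2/2$, and write $U_\ell=U_\ell(\Theta_\ell^f)$. Recall that $\eta=\rho/a^2$, $\rho\le C/d$ and $N\asymp nd$.

\medskip\noindent{\bf Bias.}
On $\mathcal G$, the matrix $\Xi P$ has $2m$ eigenvalues inside the outer loops. Its rank is at most $2m$, so its other eigenvalues are zero. Hence $\tr g(\Xi P)=\frac12\tr(\Xi P)^2+O(n^{-D})$ on $\mathcal G$. Off $\mathcal G$, both traces have modulus at most $n^C$. Since $P$ has zero diagonal, \eqref{distinct} and \eqref{mean} give
\[
\E T_f=\frac12\sum_{x\ne y}P_{xy}^2+O(n^{-D})=a^{-2}\sum_k\mu_k^2+O(n^{-D}).
\]
So $b_f=O(n^{-D})$, and the bound on the bias follows.

\medskip\noindent{\bf Variance.}
We have $\Theta_1^f=P$, and so
\[
a^2U_1=\frac2N\sum_{i,t}M_{it}(\omega_{it}X_{it}-\tau M_{it}).
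\]
Also $X_{it}^2-2M_{it}X_{it}=e_{it}^2-M_{it}^2$ and $a^4\eta n^{-2}\le C/(nN)$. Thus \eqref{main} yields
\begin{equation}\label{lin}
\scyc-\sigma^2=\frac1N\sum_{i,t}(\zeta_{it}-\E\zeta_{it})-a^2\sum_{\ell=2}^{L-1}U_\ell+Z',\qquad\E Z'^2=o(N^{-1}).
\end{equation}
By (A1), the first sum has variance $O(N^{-1})$. It is orthogonal to $U_\ell$ for $\ell\ge2$, because each of its terms depends on a single cell.

Put $h_x=\sum_yP_{xy}^2=\sum\lambda^2\phi(x)^2$. For $|\lambda|\ge1$ and $\ell\ge1$ we have $|\lambda|^{2-\ell}\le\lambda^2$. The Cauchy--Schwarz inequality therefore gives $(\Theta_\ell^f)_{xy}^2\le h_xh_y$. By (A1), $\|h\|^2\le\nu\sum_{x,y}P_{xy}^4\le C/n$. Hence
\begin{equation}\label{vl}
\E U_\ell^2\le v_\ell\le2\|h\|^2\eta^\ell\le C\eta^\ell/n,\qquad
a^4\sum_{\ell\ge\ell_0}v_\ell\le\frac{C\,r_*^{2\ell_0}}{Nd}\quad(\ell_0\ge2).
\end{equation}
This shows that $s_n^2=O(N^{-1})$.

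For fixed $\ell\ge2$, the difference $v_\ell-\E U_\ell^2$ is a sum over the $O(n^\ell)$ walks that have a repeated vertex. We have $\max_xh_x\prec n^{-1}$, $\|Q\|_{\max}\prec(a^2dn)^{-1}$ and $a^2d\ge1/B$. It follows that $a^4(v_\ell-\E U_\ell^2)\prec N^{-2}$. Together with \eqref{lin} and the tail bound in \eqref{vl}, this gives $\E(\scyc-\sigma^2)^2=s_n^2+o(N^{-1})$.

\medskip\noindent{\bf Asymptotic normality.}
By passing to subsequences, we may assume that either $d\to\infty$ or $d$ is bounded.

Suppose that $d\to\infty$. By \eqref{vl}, the path sums in \eqref{lin} are negligible. Since $N^{-3/2}\sum\E|\zeta_{it}-\E\zeta_{it}|^3=O(N^{-1/2})$, Lyapunov's theorem gives the result.

Suppose that $d$ is bounded. Then $\tau\le C/n$, and $a$ is bounded away from zero. Fix $\ell_0$. Let $V_n$ be $\sqrt N$ times the right side of \eqref{lin}, without $Z'$ and without the terms $\ell>\ell_0$. Then $V_n$ is a sum over paths with at most $\ell_0$ edges. Each term is a coefficient of modulus $\prec n^{-1/2}$ times a product of centered variables, one for each edge of the path. The variable of an edge depends only on the corresponding cell, and each of its absolute moments of order $k\ge1$ is $\prec n^{-1}$.

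Expand the $q$th cumulant of $V_n$ over $q$-tuples of paths. By independence, a joint cumulant vanishes unless the union of the paths is connected. A connected union with $k$ edges has at most $k+1$ vertices, so there are $O(n^{k+1})$ such tuples. The joint cumulant of their products is a finite linear combination of products of mixed moments. Each of the $k$ edges contributes at least one factor $\prec n^{-1}$ to every such product. The $q$th cumulant of $V_n$ therefore has modulus $\prec n^{1-q/2}$, which tends to zero for $q\ge3$.

The variances of $V_n$ are bounded, so the method of moments gives
\[
\E e^{\ii uV_n}-e^{-u^2\Var V_n/2}\longrightarrow0\qquad(u\in\mathbb R).
\]
By \eqref{vl}, the omitted path sums are uniformly small in $L^2$ when $\ell_0$ is large. Letting $\ell_0\to\infty$ completes the proof. \qed

\subsection{Proof of Theorem \ref{T2}}\label{pf2}

\noindent{\bf Upper bound in (i).}
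On $\mathcal P_n(\theta)$ we have $\rho\le1/d$ and $\mu_1\le1$. So (A1)--(A3) hold with $a^2=\theta$, $\varepsilon=d\theta-1$, and constants that depend only on $d$ and $\theta$. Since $|X_{it}|\le1$,
\[
\Var\zeta_{it}\le\tau\,\E\bigl[X_{it}^2(X_{it}-2M_{it})^2\bigr]\le\tau\,\E(X_{it}-2M_{it})^2=\tau\,\E X_{it}^2\le\tau .
\]
Moreover, $\eta\le1/(d\theta)$, $h_i\le1/(p\theta)$ for a row $i$, and $h_t\le1/(n\theta)$ for a column $t$. By \eqref{vl},
\[
Ns_n^2\le1+2N\Bigl(\frac1p+\frac1n\Bigr)\sum_{\ell\ge2}(d\theta)^{-\ell}
=1+\frac{2(\sqrt{p/n}+\sqrt{n/p})}{\theta(d\theta-1)} .
\]
Theorem~\ref{T1} now gives the upper bound.

\medskip\noindent{\bf Lower bound in (i).}
We use Le Cam's two-point inequality. Suppose that two laws of the data, or two mixtures of such laws, are at total variation distance at most $1/2$. Suppose also that $\sigma^2$ is constant under each, with values that differ by $\kappa$. Then every estimator has mean absolute error at least $\kappa/4$ under one of them.

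Take $X_{it}=\sqrt\theta+(1-\sqrt\theta)\chi_{it}$, where the $\chi_{it}\in\{-1,0,1\}$ are independent and symmetric. Let $\P(\chi_{it}\ne0)$ be either $1/2$ or $1/2+N^{-1/2}/4$. The Kullback--Leibler divergence of the second law of the data from the first is at most $1/4$. By Pinsker's inequality the two-point bound applies, with $\kappa=(1-\sqrt\theta)^2N^{-1/2}/4$.

\medskip\noindent{\bf Proof of (ii).}
We use a bipartite censored block model and the usual second moment calculation; compare \citet{MNS} and \citet{LMX}. Attach independent uniform signs $s_x$ to the rows and columns. Given the signs and a parameter $0\le u\le d$, let the $X_{it}\in\{-1,1\}$ be independent with means $\sqrt{u/d}\,s_is_t$. For $u>0$ the matrix $M$ has rank one and $\mu_1^2=u/d$. Every noise entry has variance $1-u/d$.

After averaging over the signs, the likelihood ratio of the data against $u=0$ is
\[
\mathcal L_u=\E_s\prod_{i,t}\bigl(1+\sqrt{u/d}\,s_is_t\,\omega_{it}X_{it}\bigr).
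\]
Since $\tau/d=(np)^{-1/2}$, we have $\E_0\mathcal L_u\mathcal L_{u'}=\Psi(\sqrt{uu'})$, where
\[
\Psi(u)=\E_s\prod_{i,t}\Bigl(1+\frac{u\,s_is_t}{\sqrt{np}}\Bigr)=1+\sum_{k\ge2}\psi_ku^k,\qquad\psi_k\ge0 .
\]
Let $Y_1=p^{-1/2}\sum_is_i$ and $Y_2=n^{-1/2}\sum_ts_t$, and let $Y_0$ be an independent standard normal variable. For $0\le u<1$,
\[
\Psi(u)\le\E e^{uY_1Y_2}\le\E e^{u^2Y_1^2/2}=\E e^{uY_0Y_1}\le\E e^{u^2Y_0^2/2}=(1-u^2)^{-1/2}.
\]

Put $u=d\theta$, and fix $u<u_1<u_2<1$. Then $\psi_k\le\Psi(u_2)u_2^{-k}\le Cu_2^{-k}$. For $u<u'\le u_1$,
\[
\E_0(\mathcal L_{u'}-\mathcal L_u)^2=\sum_{k\ge2}\psi_k\bigl(u'^{k/2}-u^{k/2}\bigr)^2
\le(u'-u)^2\sum_{k\ge2}\psi_kk^2u_1^{k-2}\le C(u'-u)^2 .
\]
Choose a fixed $u'>u$ so close to $u$ that the right side is at most $1$ and $u'\le d$. The two mixtures are supported on $\mathcal P_n(\theta)$, and their total variation distance is at most $1/2$. The two-point bound applies with $\kappa=(u'-u)/d$. \qed

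\medskip
In this construction the law of $e_{it}$ depends on the sign of $M_{it}$. For identically distributed noise, let $k\ge2$ be an integer, and let $\sqrt k\,X_{it}$ be $s_is_t$ plus a sum of $k-1$ independent uniform signs. Compare this with the model in which $M=0$ and $\sqrt k\,X_{it}$ is a sum of $k$ such signs. The likelihood ratio of an entry is $1+k^{-1/2}s_is_tX_{it}$, and $\E_0X_{it}^2=1$. The second moment of the full likelihood ratio is therefore $\Psi(d/k)$. It stays bounded when $d<k$, that is, when $\mu_1^2=1/k$ is below $\lim\rho=1/d$. The noise variances $1-1/k$ and $1$ then cannot be distinguished consistently.

\subsection{Proof of Theorem \ref{T3}}

We first show that the preliminary estimate is consistent. The argument is the familiar one based on the max-norm and Grothendieck's inequality \citep{SS,GV}.

The singular value decomposition gives $M_{it}=\langle y_i,z_t\rangle$ with
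\[
\frac1p\sum_i\|y_i\|^2=\frac1n\sum_t\|z_t\|^2=\sum_k\mu_k\le C .
\]
Obtain $M^\circ\in\mathcal M$ by replacing with zero those vectors whose squared norm exceeds $d^{1/3}$. This changes a fraction $O(d^{-1/3})$ of the entries. By (A1) and the Cauchy--Schwarz inequality, $\|M^\circ-M\|_F^2\le Cnp\,d^{-1/6}$.

Fix a fold and put $Y=\widetilde X-M$. Its entries are independent and centered, and $\E\|Y\|_F^2\le Cnp/\tau$. Grothendieck's inequality states that, for an absolute constant $K_G$,
\[
\sup_{M'\in\mathcal M}|\langle Y,M'\rangle|\le K_G\,d^{1/3}\max_{s\in\{-1,1\}^\nu}\sum_{i,t}s_is_tY_{it}.
\]
By symmetrization and the sub-Gaussian maximal inequality, the mean of this maximum is at most $C\sqrt\nu\,\E\|Y\|_F\le Cnp/\sqrt d$. The definition of $\widetilde M$ gives
\[
\|\widetilde M-M\|_F^2\le\|M^\circ-M\|_F^2+2\langle Y,\widetilde M-M^\circ\rangle .
\]
Hence $\E\|\widetilde M-M\|_F^2\le Cnp\,d^{-1/6}$.

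If $|M_{it}|\le d^{1/24}$, then $(\widehat M_{it}^2-M_{it}^2)^2\le4d^{1/12}(\widetilde M_{it}-M_{it})^2$ for the relevant fold. Otherwise $(\widehat M_{it}^2-M_{it}^2)^2\le M_{it}^4\le d^{-1/12}M_{it}^6$. Therefore
\begin{equation}\label{pilot}
\frac1{np}\sum_{i,t}\E(\widehat M_{it}^2-M_{it}^2)^2\le Cd^{-1/12}\longrightarrow0 .
\end{equation}

Condition on the folds and on the data of one fold. On the other fold the $\widehat M_{it}$ are then fixed, and the $\omega_{it}$ are independent Bernoulli$(\tau)$ variables. Applying this to both folds and using \eqref{pilot}, we get
\[
\frac1N\sum_{i,t}(\omega_{it}-\tau)(\widehat M_{it}^2-M_{it}^2)=o_P(N^{-1/2}).
\]
By Theorem~\ref{T1}, $(\scyc-\sigma^2)N^{-1}\sum(\omega_{it}-\tau)=O_P(N^{-1})$. By \eqref{vl}, the path sums in \eqref{lin} are $o_P(N^{-1/2})$. Thus, up to an error $o_P(N^{-1/2})$,
\[
\seff-\sigma^2=\frac1N\sum_{i,t}\bigl\{\zeta_{it}-\E\zeta_{it}+(\omega_{it}-\tau)(M_{it}^2-\sigma^2)\bigr\}
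=\frac1N\sum_{i,t}\omega_{it}(e_{it}^2-\sigma^2).
\]
The last expression is centered and has variance $O(N^{-1})$. Since $\sum\omega_{it}/N\to1$ in probability, the first assertion follows. Lyapunov's theorem gives the second. \qed

\subsection{Proofs of Theorems \ref{T4} and \ref{T5}}

For $f=1/2$, all the matrices $\Theta_\ell^f$ vanish and $\sum_{|\lambda|\ge1}f(\lambda)=m$. By \eqref{main}, $\E(T_f-m)^2\prec n^{-2}$. Chebyshev's inequality proves Theorem~\ref{T4}(i).

For $f(z)=z^2/2$, the derivation of \eqref{vl} did not use the rank of $M$. Hence \eqref{main} gives
\[
\E\Bigl(a^2T_f-\sum_{k\le m}\mu_k^2\Bigr)^2\le C\bigl(a^2\rho/n+n^{-2+\gamma}\bigr)\le C/N,
\]
because $N\le Cn^{2-\gamma}$. The first term of \eqref{est} has mean $\sigma^2+\sum_k\mu_k^2$ and variance $O(N^{-1})$. This proves Theorem~\ref{T4}(ii).

For the block model, let $s$ be the vector of group signs, and take $P=(\lambda_1\mathbf 1\mathbf 1'+\lambda_2ss')/(an)$. This matrix agrees with $\E A$ off the diagonal, and cycle sums do not involve the diagonal. The row sums of $Q$ are at most $\lambda_1/a^2$, so \eqref{sbm} implies \eqref{hyp}. For $f(z)=z$ we have $a\sum_{|\lambda|\ge1}f(\lambda)=\lambda_1+\lambda_2=\alpha$ and $\|\Theta_\ell^f\|_{\max}\le2/n$. By \eqref{second} and \eqref{main}, $\E(\widehat\alpha-\alpha)^2=O(n^{-1})$. The average degree estimates $\lambda_1$ with mean squared error $O(n^{-1})$. This proves Theorem~\ref{T5}. \qed

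\subsection{Complementary proofs}\label{comp}

\subsubsection*{Proof of \eqref{approx}}

We use the following form of the Bernstein--Walsh theorem \citep[Section 6.3]{Ransford}. Let $K\subset\mathbb C$ be compact with connected complement, and let $F$ be holomorphic near $K$. Then there are $C<\infty$ and $0<\kappa<1$ such that, for every $L$, some polynomial of degree at most $L$ is within $C\kappa^L$ of $F$ on $K$.

Our $K$ and $F$ satisfy these conditions and are symmetric under complex conjugation. We may therefore replace the coefficients by their real parts. Since $F=0$ on the disc, the coefficients of degrees $0$, $1$ and $2$ are $O(\kappa^L)$. Deleting them preserves the order of the error. Taking $L$ to be a large multiple of $\log n$ gives \eqref{approx}.

\subsubsection*{Proof of the claims in Subsection \ref{impl}}

Let $f(z)=z^2/2$. For complex $u$ with $|u-1|\le\delta/(4B)$, put $g^{(u)}(z)=u^{-2}g(uz)-g(z)$. If $z$ is within $3\delta/2$ of $\mathcal S$, then $z$ and $uz$ lie in the same piece of $K$, and so $u^{-2}F(uz)=F(z)$. Thus $g^{(u)}$ and its derivative are $O(n^{-D})$ on $\Gamma$. Proposition~\ref{P1} gives $\E|T(g^{(u)})|\le Cn^{1-D}$. Since $T(g^{(u)})$ is a polynomial in $u$, Cauchy's formula yields
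\[
\E\sup_{|u-1|\le\delta/(8B)}|T(g^{(u)})|\le Cn^{1-D}.
\]
Replacing $a$ by $\widehat a$ changes $a^2T_f$ by $a^2T(g^{(u)})$ with $u=a/\widehat a$. This proves the claim about $a$.

If $\tau$ is replaced by the observed fraction $\widehat\tau$, take $u=\tau/\widehat\tau=1+O_P(N^{-1/2})$. The estimator becomes
\[
\frac uN\sum_{i,t}\omega_{it}X_{it}^2-u^2a^2T_f+O_P(n^{1-D})=\scyc+O_P(N^{-1/2}).
\]

For the computation we use color coding \citep{AYZ}, as \citet{HS} do. Color the vertices independently and uniformly with $L$ colors. Restrict $C_k(A)$ to the cycles whose vertices have distinct colors. Divide by the probability that $k$ given vertices have distinct colors, which is at least $e^{-L}$. Given the data, the result is unbiased for $C_k(A)$, and its modulus is at most $e^LC_k(|A|)$, where $|A|=(|A_{xy}|)$. Dynamic programming over sets of colors computes it in time $2^Ln^{O(1)}$.

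When $a$ is bounded below, $\E C_k(|A|)\le\|\E|A|\|_F^k\le(C/a)^k\le n^C$. Also $|g_k|\le n^C$. So, with probability tending to one, the conditional variance of the resulting estimate of $T_f$ is at most a fixed power of $n$. An average over polynomially many colorings then has the required accuracy.

\section{Conclusions}

Estimating the noise variance at the parametric rate does not require a consistent estimate of the signal. Under (A1)--(A3), a bounded average number of entries per row is enough for $\sqrt N$-consistency, and any diverging number is enough for oracle efficiency. For bounded entries of unknown distribution, the Kesten--Stigum threshold separates the parametric rate from inconsistency.

Several questions remain. We have not treated the critical case $d\theta=1$, the smallest possible asymptotic variance for bounded $d$, or non-uniform sampling. Our lower bounds concern classes in which the noise law is unknown. If the noise is known to be Gaussian, higher moments of the entries carry additional information, and we do not claim that the threshold is the same.

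\end{document}
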